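# Invariant Hypersurfaces and Closed-Form Solvability of the Gradient Flow for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the invariant algebraic hypersurfaces of the gradient flow that trains one layer of linear attention, with all its weights, on in-context linear regression. For every dimension, context length and covariance, they are exactly the level sets of the known quadratic invariant. Consequently, a generic level set carries no Liouvillian first integral, the basins of the optimal weights are not semialgebraic, and almost no trajectory has a closed form. This holds even for white covariance, where the usual simplified flow is solvable by elementary functions.

> *Data aequatione quotcunque fluentes quantitates involvente, fluxiones invenire; et vice versa.*
>
> Isaac Newton

## 1. Introduction

Linear attention trained on regression prompts is a standard model for studying how in-context learning (ICL) is acquired. Its population gradient flow is a cubic system in a matrix $U$, two vectors $z,Z$ and a scalar $v$. Most analyses follow [2] and set $z=Z=0$. The resulting *simplified system* has many invariant hypersurfaces, and for white covariance it can be integrated explicitly.

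Lu, Lu and Nowicki [1] wrote down the *complete system*. They described two instances of it by means of a quadratic invariant $\kappa$, whose level sets, called leaves, laminate the phase space.

### 1.1. Our Goals

We ask whether this lamination is *all the algebraic structure that the complete system has* in codimension one. Is there a second invariant, possibly depending on the data, or a polynomial equation for a basin boundary? If not, can the trajectories still be written in closed form, at least for white covariance?

We want answers for *all* values of the parameters. A statement about generic covariances would miss the symmetric cases, where exact solutions are most likely to exist.

### 1.2. Our Contributions

The following results hold for every dimension $d\ge1$, every context length $N\ge1$ and every positive definite covariance $\Lambda$.

1. Theorem 4.1 shows that the leaves are the only irreducible invariant algebraic hypersurfaces of the complete system. In particular, every rational invariant is a function of $\kappa$.
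2. Theorem 5.1 shows that, with at most countably many exceptions, a leaf carries no Liouvillian first integral. Theorem 5.2 shows that the basins of the optimal weights cannot be described by polynomial inequalities.
3. Theorem 5.3 shows that, for almost every initial condition, neither the loss curve nor any single weight is a classical function of time. Classical functions include everything built from algebraic operations, integrals, solutions of linear differential equations and elliptic functions.

### 1.3. Previous Works

The optimal weights were identified in [2, 3], and [2] proves convergence for a family of initial conditions with $z=Z=0$. The simplified system is the flow of a two-layer linear network. Exact solutions for such networks go back to Fukumizu [4] and Saxe et al. [5]. Kunin et al. [6] solve the one-neuron case with whitened inputs on every leaf and give a formula for the basins. Zhang et al. [7] derive learning curves for linear attention with white covariance and $z=Z=0$. Our results show that such formulas do not extend to the complete system.

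Another line of research classifies conservation laws of neural networks, including attention layers [8–11]. These laws must hold for all data sets in a class. The classifications leave open whether a *fixed* distribution has further invariants, and the simplified system does have them (Remark 3.1).

The closest impossibility result is due to Park [12], who proves non-integrability of a four-parameter network with a nonlinear activation by Morales–Ramis theory. Jaoui [13] proves strong transcendence statements for generic algebraic vector fields. Neither result covers the present family.

Several of our techniques are classical. Studying invariant hypersurfaces through gradings and symmetrized cofactors follows Jouanolou [14] and Moulin Ollagnier, Nowicki and Strelcyn [15]. Deducing transcendence from their absence is the method of Nishioka [16] and Umemura [17], and the use of Cartesian powers is as in Jaoui and Moosa [18]. For Liouvillian integrals we use the extension [20] of Singer's theorem [19]. The new arguments are mainly those of Sections 3 and 4.

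### 1.4. Organization of the Paper

Sec. 2 fixes the notation, and Sec. 3 proves a lemma on the simplified system. The invariant hypersurfaces are classified in Sec. 4, and the consequences are drawn in Sec. 5. Sec. 6 concludes. Gaussian moments are calculated in Appendix A.

## 2. Preliminaries and Notations

Let $x_1,\dots,x_N,x_q\sim N(0,\Lambda)$ and $w\sim N(0,I_d)$ be independent. After an orthogonal change of coordinates, $\Lambda=\operatorname{diag}(\lambda_i)$. Put
$$S=\frac1N\sum_n x_nx_n^\top,\qquad \tau=\operatorname{Tr}\Lambda,\qquad \Gamma=\operatorname{diag}(\gamma_i)=\frac{N+1}{N}\Lambda+\frac\tau N I .$$
The prediction [1, Lemma 3.1] and the loss are
$$\hat y=(z+vw)^\top S(U+wZ^\top)x_q+\frac1N(z^\top x_q)(x_q^\top Ux_q),\qquad L=\frac12\mathbb E(\hat y-w^\top x_q)^2 .$$
We group the weights as $A=(U,Z)$, $b=(v,z)$ and $\theta=(A,b)$. The complete system is $\dot\theta=-\nabla L$, and $D$ denotes differentiation along it. Dot products are bilinear also for complex vectors, and $|x|^2=x\cdot x$. Matrices are treated as vectors of their entries.

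**Lemma 2.1.** *Let $V=\Lambda^{1/2}U\Lambda^{1/2}$. Then*
$$L=\frac\tau2-b^\top\ell(A)+\frac12b^\top\mathcal Q(A)b,$$
$$\ell=\begin{pmatrix}m\\ \Lambda^2Z\end{pmatrix},\qquad 
\mathcal Q=\begin{pmatrix}M&(BZ)^\top\\ BZ&Q\end{pmatrix}+Z^\top\Lambda Z\begin{pmatrix}\nu&0\\0&\Lambda\Gamma\end{pmatrix},$$
*where $m=\operatorname{Tr}(\Lambda^2U)$, $M=\sum_{ij}\gamma_iV_{ij}^2$, $\nu=\frac{N+2}{N}(\tau^2+2\operatorname{Tr}\Lambda^2)$, $B=\Lambda^{1/2}\hat B\Lambda^{1/2}$, $Q=\Lambda^{1/2}\hat Q\Lambda^{1/2}$, and*
$$N\hat B=\big((N+3)\Lambda+(N+2)\tau I\big)V+\tau V^\top+\tau(\operatorname{Tr}V)I,$$
$$\begin{aligned}N^2\hat Q={}&(N+1)(N+2)VV^\top+2V^\top V\\&+(N+2)\big[V^2+(V^\top)^2+(\operatorname{Tr}V)(V+V^\top)\big]\\&+\big[(N+1)|V|^2+\operatorname{Tr}(V^2)+(\operatorname{Tr}V)^2\big]I .\end{aligned}\tag{1}$$
*For real $U\ne0$, the matrix $\mathcal Q(U,0)$ is positive definite.*

The proof is in Appendix A. We write $q_j=Q_{jj}$ and record three special cases.

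**Diagonal matrices.** If $V=\operatorname{diag}(u_i)$, then $Q$ and $B$ are diagonal, and every quadratic monomial in $u$ has a positive coefficient in each $q_j$. If only $u_i$ and $u_j$ are nonzero, $i\ne j$, then
$$\begin{aligned}q_j&=\frac{\lambda_j(N+3)}{N^2}\big[(N+5)u_j^2+2u_iu_j+u_i^2\big],\\ B_{jj}&=\frac{\lambda_j\tau}{N}\Big[\Big(N+4+(N+3)\frac{\lambda_j}\tau\Big)u_j+u_i\Big].\end{aligned}\tag{2}$$

**One off-diagonal pair.** If $V_{12}=a$, $V_{21}=a'$ and the other entries vanish, then $m=0$, $M=\gamma_1a^2+\gamma_2a'^2$, and $Q$ is diagonal with
$$\frac{N^2q_j}{\lambda_j}=\begin{cases}(N+3)[Na^2+(a+a')^2],&j=1,\\ (N+3)[Na'^2+(a+a')^2],&j=2,\\ N(a^2+a'^2)+(a+a')^2,&j\ge3.\end{cases}\tag{3}$$

**Dimension one.** As in [1, Sec. 5],
$$\ell=\lambda^2\begin{pmatrix}U\\Z\end{pmatrix},\qquad \mathcal Q=\lambda^3\begin{pmatrix}\alpha U^2+\beta Z^2&\gamma UZ\\ \gamma UZ&\delta U^2+\alpha Z^2\end{pmatrix},$$
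with $\alpha=\frac{N+2}N$, $\beta=3\alpha$, $\gamma=\frac{2N+7}N$ and $\delta=\frac{(N+3)(N+5)}{N^2}$. None of the following numbers vanishes for a positive integer $N$:
$$\begin{aligned}N^3[\gamma^2-(\delta-\alpha)(\beta-\alpha)]&=4N^3+16N^2-5N-60,\\ N^3[\beta\delta-(\gamma+\alpha)^2]&=6(N+3)(5-N-N^2),\\ N^3[\beta\delta-(\gamma-\alpha)^2]&=2(N+5)(N^2+5N+9).\end{aligned}\tag{4}$$

Since $L(sA,b/s)=L(A,b)$, the polynomial
$$\kappa=|b|^2-|A|^2$$
is conserved. The leaf $K_{\kappa_0}$ is the quadric $\{\kappa=\kappa_0\}$. Each real leaf contains two *optimal points* $\pm\theta_{\kappa_0}$, defined by $z=Z=0$ and $v\Gamma U=I$. We let $\theta_{\kappa_0}$ be the one with $v>0$.

**Lemma 2.2.** *The optimal points are asymptotically stable within their real leaf.*

*Proof.* Split $\hat y-w^\top x_q$ into its odd and even parts in $w$, which are uncorrelated. The mean square of the odd part is minimal exactly when $vU+zZ^\top=\Gamma^{-1}$. The even part vanishes almost surely exactly when $vZ=0$ and either $z=0$ or $U=0$. So the optimal points are strict local minima on the leaf. A polynomial has finitely many critical values, so they are isolated equilibria there, and $L$ is a strict Lyapunov function near them. ∎

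A nonzero complex polynomial $P$ is a *Darboux polynomial* if $DP=kP$ for a polynomial $k$, called its *cofactor*. As the system is cubic, $\deg k\le2$. Products and factors of Darboux polynomials are Darboux, and cofactors add under multiplication. For irreducible $P$, the hypersurface $\{P=0\}$ is invariant exactly when $P$ is Darboux.

## 3. Analysis of the Simplified System $Z=z=0$

On this invariant subspace,
$$\dot U_{ij}=v(\Lambda^2)_{ij}-v^2h_{ij}U_{ij},\qquad \dot v=m-vM,\qquad h_{ij}=\lambda_i\lambda_j\gamma_i .$$

**Remark 3.1.** Each off-diagonal entry $U_{ij}$ is a Darboux polynomial of this system. Any two of them give the first integral $U_{ij}^{h_{i'j'}}/U_{i'j'}^{h_{ij}}$.

For white covariance all the $h_{ij}$ equal one number $h$, and the solution on $K_{\kappa_0}$ is elementary (compare [4, 6]):
$$(U,v)(t)=(\tilde U,\tilde v)(t)\Big(1+2h\int_0^t\tilde v^2\Big)^{-1/2}.$$
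Here $(\tilde U,\tilde v)$ solves the linear system $\dot U=v\Lambda^2$, $\dot v=m+h\kappa_0v$ with the same initial value.

Let $\mathcal X$ be the span of the spectral projections of $\Lambda$, let $r=\dim\mathcal X$, and let $\mathcal Y$ be the orthogonal complement of $\mathcal X$ among all matrices. Write $U=X+Y$ accordingly. On $\mathbb C[U,\kappa]$ define the derivation
$$\mathcal E=\sum h_{ij}U_{ij}\frac{\partial}{\partial U_{ij}},\qquad \mathcal E\kappa=0 .$$
It preserves $\mathbb C[Y,\kappa]$.

**Lemma 3.1.** *If $P\in\mathbb C[U,v]$ satisfies $DP=-\omega v^2P$ along the simplified system for a constant $\omega$, then $P\in\mathbb C[Y,\kappa]$ and $\mathcal EP=\omega P$.*

*Proof.* Write $P=p+vp'$ with $p,p'\in\mathbb C[U,\kappa]$. In this ring $R=v^2=\kappa+|U|^2$ is irreducible, and $\mathcal ER=2M$. Let $\partial$ be the derivative in the direction $\Lambda^2$ at fixed $\kappa$. The parts of the equation that are even and odd in $v$ read
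$$R(\mathcal E-\omega)p=mp'+R\,\partial p',\qquad R(\mathcal E-\omega)p'+Mp'=\partial p .$$
The first gives $R\mid p'$. The second then gives $R\mid\partial p$.

Let $\bar p+v\bar p'$ be the top homogeneous component of $P$, with $\deg\kappa=2$. Then
$$\mathcal E\bar p=\omega\bar p,\qquad R(\mathcal E-\omega)\bar p'+M\bar p'=0,\qquad R\mid\partial\bar p .$$
If $\bar p'\neq0$ and $R^s$ is the exact power of $R$ dividing it, the middle equation gives $R^{s+1}\mid(2s+1)M\bar p'$. This is impossible, so $\bar p'=0$.

Every monomial is an eigenvector of $\mathcal E$. Define the *spread* of a nonzero polynomial as the largest minus the smallest eigenvalue among its monomials. Spreads add under multiplication, and $R$ has spread $2\max h_{ij}$.

Now $\partial\bar p$ is a sum of $r$ directional derivatives, one for each spectral projection. Their eigenvalues $\omega-h_{ii}$ are distinct and lie in an interval of length less than $\max h_{ij}$. Since $R\mid\partial\bar p$, they all vanish.

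Thus $\bar p\in\mathbb C[Y,\kappa]$, and $D\bar p=-\omega v^2\bar p$. Subtract $\bar p$ from $P$ and use induction on the degree. ∎

## 4. Invariant Hypersurfaces of the Complete System

We reduce the cofactor to a sum of two quadratic forms, one in $A$ and one in $b$, and show in turn that each vanishes.

### 4.1. Symmetry and Grading

Give the entries of $A$ grade $1$ and those of $b$ grade $-1$. Then $D=D_++D_-$, where
$$D_+=(\ell-\mathcal Qb)\cdot\nabla_b,\qquad D_-=-\nabla_AL\cdot\nabla_A$$
change the grade by $+2$ and $-2$ respectively.

The map $(A,b)\mapsto(\mathrm iA,-\mathrm ib)$ reverses the flow, and $(z,Z)\mapsto(-z,-Z)$ preserves it. They generate a group of order eight. Multiplying the eight transforms of a Darboux polynomial leaves only those terms of the cofactor that have grade $\pm2$ and are even in $(z,Z)$.

Therefore every Darboux polynomial divides one whose cofactor has the form
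$$k=k_+(A)+k_-(b),\qquad k_-(b)=-\omega v^2-z^\top Tz,\tag{5}$$
with $k_+$ a quadratic form and $T$ a constant symmetric matrix.

Fix such a polynomial $P$. Let $P_0\neq0$ be its component of highest grade, and let $P_1$ be the component whose grade is lower by four. Then
$$D_+P_0=k_+P_0,\qquad (D_+-k_+)P_1+(D_--k_-)P_0=0 .\tag{6}$$

### 4.2. Eigenvalues of $\mathcal Q$

Choose a real diagonal $U$ at which $M,q_1,\dots,q_d$ are distinct. This is possible by (2), or by $\alpha\ne\delta$ when $d=1$. On a small complex ball $\Omega$ around $(U,0)$, the matrix $\mathcal Q$ has holomorphic nonzero eigenvalues $\mu_0,\dots,\mu_d$ extending these numbers. It also has holomorphic orthonormal eigenvectors $e_0,\dots,e_d$.

**Lemma 4.1.** *If $\sum p_j\mu_j$ is a polynomial on $\Omega$ for some constants $p_j$, then $p_0=\dots=p_d$.*

*Proof.* By homogeneity, the polynomial is a quadratic form.

**Case $d\ge2$.** Take $V=\operatorname{diag}(u_i)$ and let $Z_j$ be the only nonzero entry of $Z$. The only off-diagonal entries of $\mathcal Q$ are then $B_{jj}Z_j$, in positions $(0,j)$ and $(j,0)$. The coefficient of $Z_j^2$ in our sum is
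$$\text{const}+(p_0-p_j)\frac{B_{jj}^2}{M-q_j},$$
and it must be independent of $u$.

If $p_0\ne p_j$, then $q_j-M$ is therefore proportional to $B_{jj}^2$. Compare the coefficients of $u_j^2$ and $u_iu_j$ using (2). With $t=\lambda_j/\tau$ we obtain
$$N+5-\frac{N(N+1+1/t)}{N+3}=N+4+(N+3)t .$$
This implies $1>(N+3)t+\frac{N}{(N+3)t}\ge2\sqrt N$, which is false.

**Case $d=1$.** If $p_0\ne p_1$, then $\mu_0-\mu_1$ is a polynomial. So
$$[(\delta-\alpha)U^2-(\beta-\alpha)Z^2]^2+4\gamma^2U^2Z^2$$
is a square. This requires $\gamma^2=(\delta-\alpha)(\beta-\alpha)$, contrary to (4). ∎

### 4.3. The Reduced Flow and Its Poles

Minimizing the loss over $b$ leads to the rational functions
$$b_*(A)=\mathcal Q^{-1}\ell,\qquad G(A)=\tfrac12\ell^\top\mathcal Q^{-1}\ell .$$
With $\xi=b-b_*$ we have
$$L=\tfrac\tau2-G+\tfrac12\xi^\top\mathcal Q\xi .\tag{7}$$
Put $\xi_j=e_j\cdot\xi$. The next lemma turns (6) into an equation along the reduced flow $\dot A=\nabla G$. The symbol $\Delta$ denotes the Laplacian in $A$.

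**Lemma 4.2.** *There is an integer $n\ge0$ such that, on $\Omega$,*
$$P_0=\Phi(A)(\xi_0\cdots\xi_d)^n,\qquad k_+=-n\operatorname{Tr}\mathcal Q .$$
*The function $\Phi^2$ is a nonzero polynomial, and*
$$\nabla G\cdot\nabla\Phi=\big[n\Delta G+\chi(b_*)\big]\Phi,\tag{8}$$
*where $\chi=k_-+n\Delta L$ is a quadratic form in $b$.*

*Proof.* We have $D_+=-\sum\mu_j\xi_j\,\partial/\partial\xi_j$. By (6), each monomial $\prod\xi_j^{p_j}$ occurring in $P_0$ satisfies $\sum p_j\mu_j=-k_+$. Lemma 4.1 gives the stated forms of $P_0$ and $k_+$.

The part of $P_0$ of highest degree in $b$ is the polynomial $\Pi(A,b)=\Phi\prod(e_j\cdot b)^n$. By orthonormality,
$$\Pi(A,\nabla_b)\,\Pi(A,b)=(n!)^{d+1}\Phi^2 .$$
Hence $\Phi^2$ is a polynomial.

Now take the coefficient of $(\xi_0\cdots\xi_d)^n$ in the second equation of (6). The term $(D_+-k_+)P_1$ contributes nothing. Let $b_*'$ be the Jacobian matrix of $b_*$. By (7),
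$$D_-A=\nabla G+b_*'^\top\mathcal Q\xi+O(\xi^2),\qquad D_-\xi_j=(D_-e_j)\cdot\xi-e_j^\top b_*'D_-A .$$
Derivatives of $e_j$ are orthogonal to $e_j$. So the coefficient of $\xi_j$ in $D_-\xi_j$ is $-e_j^\top b_*'b_*'^\top\mathcal Qe_j$. Summing over $j$ gives
$$\nabla G\cdot\nabla\Phi=\big[k_-(b_*)+n\operatorname{Tr}(b_*'^\top\mathcal Qb_*')\big]\Phi .$$
Finally, apply $\Delta$ to (7) at fixed $b$ and then set $b=b_*$. This shows that the trace equals $\Delta G+(\Delta L)(b_*)$. ∎

For $n>0$, equation (8) will force $\Phi$ to have a pole. We first need a suitable pole of $G$.

**Lemma 4.3.** *Let $\varphi=\det\mathcal Q$ and $g=\varphi G$, both polynomials. There is a complex point at which $\varphi=0$, $g\ne0$ and $|\nabla\varphi|^2\ne0$.*

*Proof.* **Case $d\ge2$.** Let $A_0$ be the point with $Z=0$ and $V$ as in (3), where $a=1$ and $a'=-1+\mathrm i\sqrt N$. There $q_1=0$. The other diagonal entries of $\mathcal Q$ are nonzero, because $a'^2$ is not real. So $\nabla\varphi(A_0)$ is a nonzero multiple of $\nabla q_1(A_0)$.

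By (1) and (3), this gradient is nonzero and lies in the plane of $(U_{12},U_{21})$. By Euler's identity it is orthogonal to $(a,a')$. Since $a^2+a'^2\ne0$, we get $|\nabla\varphi(A_0)|^2\ne0$.

Next, $\ell(A_0)=0$, and the only nonzero entry of $\operatorname{adj}\mathcal Q(A_0)$ is in position $(1,1)$. Thus the Taylor expansion of $g=\frac12\ell^\top(\operatorname{adj}\mathcal Q)\ell$ at $A_0$ starts with a nonzero multiple of $Z_1^2$. The $Z_1$ direction is tangent to $\{\varphi=0\}$, which is smooth at $A_0$. Hence $g\ne0$ at some nearby point of this hypersurface.

**Case $d=1$.** Up to nonzero constants,
$$\varphi=\alpha\delta U^4+(\alpha^2+\beta\delta-\gamma^2)U^2Z^2+\alpha\beta Z^4,\qquad g=\delta U^4+2(\alpha-\gamma)U^2Z^2+\beta Z^4 .$$
The form $\varphi$ has a repeated factor only if $\beta\delta=(\gamma\pm\alpha)^2$. It vanishes at $(1,\pm\mathrm i)$ only if $\gamma^2=(\delta-\alpha)(\beta-\alpha)$. It is proportional to $g$ only if $\beta\delta=(\gamma-\alpha)^2$.

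All three are excluded by (4). So $\{\varphi=0\}$ consists of four distinct lines, along which $|\nabla\varphi|^2\ne0$ away from the origin, and $g$ does not vanish on all four. ∎

**Proposition 1.** *We have $k_+=0$. Moreover, $P_0=F(A)$ does not depend on $b$, and*
$$\nabla G\cdot\nabla F=k_-(b_*)F .\tag{9}$$

*Proof.* Equation (8) gives an identity of rational functions,
$$\tfrac12\nabla G\cdot\frac{\nabla(\Phi^2)}{\Phi^2}=n\Delta G+\chi(b_*).$$
Near the point of Lemma 4.3, let $s\ge0$ be the order of vanishing of $\Phi^2$ along $\{\varphi=0\}$. There
$$\nabla G=-\frac{g\nabla\varphi}{\varphi^2}+O(\varphi^{-1}),\qquad \Delta G=\frac{2g|\nabla\varphi|^2}{\varphi^3}+O(\varphi^{-2}),\qquad \chi(b_*)=O(\varphi^{-2}).$$
Comparing the terms of order $\varphi^{-3}$ gives $-s/2=2n$. Therefore $n=0$. ∎

### 4.4. Restriction to the Simplified System

Throughout this subsection $d\ge2$.

**Lemma 4.4.** *We have $F(U,0)=f(|U|^2,Y)$, where $f(\rho,Y)$ is a nonzero polynomial. It is homogeneous when $\rho$ is given degree two, and $\mathcal Ef=\omega f$ at fixed $\rho$.*

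*Proof.* The subspace $\mathcal S=\{\ell=0\}$ is nonzero and lies in $\{Z=0\}$. Write $A=A_0+A_1$ with $A_0\in\mathcal S$ and $A_1\perp\mathcal S$. Let $F_s$ be the nonzero part of $F$ of lowest degree $s$ in $A_1$. Fix a real $A_0\ne0$ at which $F_s$ is not the zero form.

As $\mathcal Q(A_0)$ is positive definite, $\nabla G=\mathcal HA_1+O(A_1^2)$ with $\mathcal H$ positive definite on $\mathcal S^\perp$. Also $k_-(b_*)=O(A_1^2)$. So (9) gives
$$(\mathcal HA_1)\cdot\nabla_{A_1}F_s=0 .$$
This operator has positive eigenvalues on forms of positive degree. Hence $s=0$, and $F(U,0)\ne0$.

It follows that $F(U,0)$ is the component of highest grade of $P|_{z=Z=0}$. By Lemma 3.1, this restriction lies in $\mathbb C[Y,\kappa]$ and has $\mathcal E$-eigenvalue $\omega$. Its component of highest grade is its top homogeneous component with $\kappa$ replaced by $-|U|^2$. ∎

Polynomials in $Y$ can be Darboux for the simplified system, as Remark 3.1 shows. The next proof shows that they do not survive the coupling to $z$.

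**Proposition 2.** *We have $k_-=0$.*

*Proof.* By (6), $D_+P_1=k_-F-D_-F$, and the right side has degree at most two in $b$. The operator $(\mathcal Qb)\cdot\nabla_b$ is injective on forms of positive degree in $b$, since $\mathcal Q$ is positive definite on a real open set. So $P_1$ has degree at most two in $b$.

Write its quadratic part as $b^\top\mathcal J(A)b$ with $\mathcal J$ symmetric. The terms quadratic in $b$ give
$$-b^\top(\mathcal Q\mathcal J+\mathcal J\mathcal Q)b=k_-(b)F+\tfrac12b^\top(\nabla F\cdot\nabla\mathcal Q)b .$$
Set $Z=0$ and $v=0$. We have $\nabla_UF=2f_\rho U+\eta$, where $\eta=\nabla_Yf\in\mathcal Y$. Let $Q[\cdot,\cdot]$ be the symmetric bilinear map with $Q[U,U]=Q(U)$. The polynomial matrix $J=\mathcal J_{zz}+f_\rho I$ then satisfies
$$QJ+JQ=fT-Q[\eta,X+Y],\tag{10}$$
with $f$ and $\eta$ evaluated at $(\rho,Y)=(|U|^2,Y)$. We claim that
$$f(\rho,Y)\,T=Q[\eta(\rho,Y),X+Y]\tag{11}$$
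holds with $\rho$, $X$ and $Y$ as independent variables.

**Case $r\ge2$.** Fix $Y$ and $\rho\ne|Y|^2$. Restrict (10) to the complex sphere $|X|^2=\rho-|Y|^2$, where its right side is affine in $X$.

Suppose $J$ is nonzero on the sphere, and represent it by a polynomial of least degree. Its top homogeneous part $\bar J$ is not divisible by $|X|^2$. The top-degree terms of (10) show that $|X|^2$ divides every $(q_i(X)+q_j(X))\bar J_{ij}$.

In the basis of spectral projections, the real form $q_i+q_j$ has positive mixed terms, whereas $|X|^2$ has none. So they are not proportional. Since $|X|^2$ is irreducible over $\mathbb R$, they are coprime, which is a contradiction.

Thus $J=0$ on the sphere. The sphere spans $\mathcal X$ affinely, so (11) follows.

**Case $r=1$.** All the $h_{ij}$ are equal, so Lemma 4.4 gives $f=\rho^sf_0(Y)$. The right side of (10) is $|U|^{2s}$ times a polynomial that is affine in $X$.

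At $(a,a')=(1,\mathrm i)$ in (3), we have $|U|^2=0$ and every $q_j$ has positive imaginary part. So the irreducible polynomial $|U|^2$ does not divide the determinant of $J\mapsto QJ+JQ$. By Cramer's rule, $J=|U|^{2s}J'$ with $J'$ polynomial.

Regard $Q$ as a quadratic polynomial in the single coordinate of $X$. Its leading coefficient is positive definite. If $J'\ne0$, then $QJ'+J'Q$ has degree at least two in $X$, which is impossible. So $J'=0$, and (11) follows.

**Conclusion.** By (11), $Q[\eta,X]=0$ for all $X\in\mathcal X$. Put $\tilde\eta=\Lambda^{1/2}\eta\Lambda^{1/2}$ and take $X=\Lambda^{-1}$, for which $V=I$. By (1),
$$c_1(\tilde\eta+\tilde\eta^\top)+c_2(\operatorname{Tr}\tilde\eta)I=0$$
with constants $c_1,c_2>0$. Taking the trace first, we see that $\eta$ is antisymmetric.

Consequently $f$ and $\eta$ do not change when a symmetric element of $\mathcal Y$ is added to $Y$. By (11) again, $Q[\eta,U']=0$ for every symmetric $U'$. Take $\Lambda^{1/2}U'\Lambda^{1/2}=\operatorname{diag}(u_i)$. By (1), the $(i,j)$ entry of this equation is
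$$N(N+3)(u_j-u_i)\tilde\eta_{ij}=0 .$$
Hence $\eta=0$. Now (11) gives $T=0$, and $\mathcal Ef=\omega f$ gives $\omega=0$. ∎

### 4.5. The Classification

**Theorem 4.1.** *For all $d\ge1$, $N\ge1$ and positive definite $\Lambda$, every Darboux polynomial of the complete system is a polynomial in $\kappa$. Thus the leaves are its only irreducible invariant algebraic hypersurfaces, and every rational first integral lies in $\mathbb C(\kappa)$.*

*Proof.* Every $\kappa-\kappa_0$ is irreducible, so factors of polynomials in $\kappa$ are polynomials in $\kappa$. We may therefore assume (5).

Proposition 1 gives $k_+=0$. For $d\ge2$, Proposition 2 gives $k_-=0$. For $d=1$, the duality $(U,z,Z,v)\mapsto(z,U,v,Z)$ observed in [1] preserves the flow and exchanges the entries of $A$ with those of $b$. Proposition 1 applied to the dual polynomial gives $k_-=0$.

So $DP=0$. By Lemma 2.2, $P$ is constant on a real neighborhood of $\theta_0$ in $K_0$. This neighborhood is Zariski dense in the complex leaf. Hence $P=\text{const}+\kappa P'$ with $DP'=0$, and induction on the degree gives $P\in\mathbb C[\kappa]$.

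Finally, the coprime numerator and denominator of a nonzero rational first integral are Darboux polynomials. ∎

## 5. Invariants, Basins and Trajectories

### 5.1. Generic Leaves

Let $\Bbbk=\mathbb Q(\lambda_1,\dots,\lambda_d)$. Call $K_{\kappa_0}$ *generic* if $\kappa_0$ is real and transcendental over $\Bbbk$. This excludes only countably many real values. Let $K$ be a generic complex leaf, and let $D$ act on all factors of $K^n$ simultaneously.

In suitable linear coordinates, $K$ is given by $s_1s_2=\kappa_0-s_3^2-s_4^2-\cdots$, where the right side is irreducible. So $K$ is a smooth rational variety. The $n$ copies of $s_1$ are prime in $\mathbb C[K^n]$, and inverting them gives a localization of a polynomial ring. By Nagata's criterion, $\mathbb C[K^n]$ is factorial.

The associated graded ring of $\mathbb C[K^n]$ is the domain $\mathbb C[K_0^n]$. So degrees add, and cofactors again have degree at most two.

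**Proposition 3.** *For every $n\ge1$, all Darboux polynomials and all rational first integrals on $K^n$ are constant.*

*Proof.* By factoriality, it is enough to treat Darboux polynomials.

**Case $n=1$.** Suppose a nonconstant one exists. By the Nullstellensatz, one exists over a finite Galois extension of $\Bbbk(\kappa_0)$. Its norm is a nonconstant Darboux polynomial over $\Bbbk(\kappa_0)$.

As $\kappa_0$ is transcendental, the coordinate ring of $K$ over $\Bbbk(\kappa_0)$ is $\Bbbk[\theta]$ with the nonzero polynomials in $\kappa$ inverted. Clearing denominators gives $P\in\Bbbk[\theta]\setminus\Bbbk[\kappa]$ that divides $p(\kappa)DP$ for some nonzero polynomial $p$. Each irreducible factor of $P$ either divides $p(\kappa)$ or is Darboux. This contradicts Theorem 4.1.

**Case $n\ge2$.** Each sign change $\theta_j\mapsto-\theta_j$ preserves the flow. After multiplying the transforms of $P$, we may assume that its cofactor is even in each $\theta_j$. Having degree at most two, the cofactor is a sum $\sum k_j(\theta_j)$.

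Write $P=\sum_if_i(\theta_1)g_i(\theta_2,\dots,\theta_n)$ with the $g_i$ linearly independent. The Darboux equation shows that $D-k_1$ preserves the span of the $f_i$. Any eigenvector in this span is a Darboux polynomial on $K$, hence a constant.

So $k_1$ is constant, and $D$ is nilpotent on the span, with kernel $\mathbb C$. If the span were larger than $\mathbb C$, it would contain a polynomial $f$ with $Df=1$. This is impossible at an equilibrium. Thus $P$ is independent of $\theta_1$, and likewise of every $\theta_j$. ∎

**Remark 5.1.** Exceptional leaves do occur. For $d=1$, the leaf $K_0$ contains the invariant plane $v=Z$, $z=U$ found in [1].

### 5.2. Liouvillian Invariants

A function is *Liouvillian* if it is obtained from rational functions by finitely many algebraic extensions, integrals of closed forms and exponentials of such integrals.

We use Theorem 3 of Aziz, Christopher, Pantazi and Walcher [20]. Suppose a rational vector field $D$ in dimension at least three has a nonconstant Liouvillian first integral. Then there are one-forms $\sigma\ne0$ and $\psi$, with coefficients algebraic over the rational functions, such that
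$$\sigma(D)=0,\qquad d\sigma=\psi\wedge\sigma,\qquad d\psi=0 .$$

**Theorem 5.1.** *A generic leaf carries no nonconstant Liouvillian first integral.*

*Proof.* Otherwise $H=\int\sigma\exp(-\int\psi)$ is a nonconstant first integral. It continues analytically along every path in $K$ that avoids a certain algebraic hypersurface $\Sigma$.

Let $\Sigma_0$ consist of the singular points of $\Sigma$ and the points where $D$ is tangent to $\Sigma$. By Proposition 3, no component of $\Sigma$ is invariant. So $\Sigma_0$ has codimension at least two in $K$.

Around a point of $\Sigma\setminus\Sigma_0$, take a flow box in which $D=\partial/\partial t$ and $\Sigma=\{t=0\}$. Every branch of $H$ is independent of $t$, so it extends to a single-valued holomorphic function on the box. Hence $H$ continues along every path avoiding $\Sigma_0$.

A coordinate ball around $\theta_{\kappa_0}$ remains simply connected when $\Sigma_0$ is removed. A branch of $H$ is single-valued there, and it extends to the whole ball by Hartogs' theorem. By Lemma 2.2 it is constant on the nearby real points, and therefore constant. This is a contradiction. ∎

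Theorem 5.1 concerns only the orbits, so it is unaffected by changes of the time variable.

### 5.3. Basins of Attraction

Let $\mathcal O$ be the set of real initial conditions whose trajectories converge to an optimal point with $v>0$. For the simplified system with white covariance, the corresponding set is semialgebraic [6].

**Theorem 5.2.** *For the complete system, $\mathcal O$ is not semialgebraic.*

*Proof.* Suppose it is. Its boundary is then an invariant semialgebraic set of positive codimension, and the components of its Zariski closure are invariant. By Theorem 4.1, those of codimension one are leaves.

Choose an open interval of positive values of $\kappa$ that avoids these finitely many leaves. The corresponding region of phase space is connected, because $b$ has at least two entries. The boundary of $\mathcal O$ has codimension at least two there, so it does not disconnect the region.

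By Lemma 2.2, the disjoint sets $\mathcal O$ and $-\mathcal O$ have interior points in every real leaf. Being semialgebraic, both have interior points in the region. This is a contradiction. ∎

### 5.4. Closed-Form Trajectories

A *classical field* is the top of a finite tower of differential fields of meromorphic functions of $t$ on a disc. The tower starts at $\mathbb C$, and each step is finite algebraic or strongly normal in the sense of Kolchin [21]. Elements of such fields are *classical functions* [17]. Strongly normal steps allow integrals, exponentials, solutions of linear differential equations and composition with abelian functions.

We need two facts from [21, Chapters II and VI].

- **(a)** A differential field is linearly disjoint, over its own constants, from the constants of any differential extension.
- **(b)** A strongly normal extension $\mathbb F'/\mathbb F$ is finitely generated and remains strongly normal over the relative algebraic closure of $\mathbb F$. If $\mathbb F$ is algebraically closed in $\mathbb F'$, then the fraction field of $\mathbb F'\otimes_{\mathbb F}\mathbb F'$ is generated over either factor by constants.

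**Theorem 5.3.** *Suppose the entries of $\theta(0)$ are algebraically independent over $\Bbbk$, which holds for Lebesgue-almost every real initial condition. Then, over every classical field, the $(d+1)^2$ entries of $\theta(t)$ have transcendence degree $(d+1)^2-1$.*

*Consequently, a rational function of the weights that is nonconstant on the leaf is not a classical function of $t$. This applies to each weight and to the loss.*

*Proof.* The leaf $K$ through $\theta(0)$ is generic. The field $\Bbbk(\theta(t))$ is isomorphic to the rational function field $\Bbbk(\theta)$ with derivation $D$. By Theorem 4.1, its constants are $\Bbbk(\kappa_0)$. By (a), $\mathbb C(\theta(t))$ is therefore the function field $\mathbb C(K)$. This proves the assertion over $\mathbb C$.

Next, let $\mathbb F$ be any differential field with constants $\mathbb C$ and finite transcendence degree over $\mathbb C$. We claim that $\mathbb F(K)$ also has constants $\mathbb C$.

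A new constant would be transcendental over $\mathbb F$. Its $n$ copies in $\mathbb F(K^n)$ would be algebraically independent constants. By Proposition 3 and (a), they would remain independent over $\mathbb C(K^n)$. This is impossible once $n$ exceeds the transcendence degree of $\mathbb F$, and the claim follows.

Now suppose the transcendence degree of $\theta$ first drops at a step $\mathbb F\subset\mathbb F'$ of a classical tower. This step is strongly normal, and we may assume that $\mathbb F$ is algebraically closed in $\mathbb F'$. Let $p$ be its transcendence degree. The drop means that
$$\operatorname{trdeg}\big(\mathbb F'(\theta)/\mathbb F(\theta)\big)<p .\tag{12}$$

Take a second copy $\mathbb F''$ of $\mathbb F'$, and work in the fraction field of $\mathbb F''\otimes_{\mathbb F}\mathbb F'(\theta)$. Its subfield $\mathbb F''(\theta)$ is isomorphic to $\mathbb F''(K)$, so it has constants $\mathbb C$.

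By (b), $\mathbb F''\mathbb F'$ contains $p$ algebraically independent constants. By (a), they are independent over $\mathbb F''(\theta)$. But (12) shows that the whole field has transcendence degree less than $p$ over $\mathbb F''(\theta)$. This contradiction completes the proof. ∎

## 6. Conclusions

The lamination by the leaves $K_{\kappa_0}$ accounts for every invariant algebraic hypersurface of the complete ICL gradient flow, whatever the dimension, context length and covariance. The additional invariants and explicit solutions of the simplified system depend on the restriction $z=Z=0$. Once all weights are trained, whitening the inputs no longer makes the flow solvable, even for $d=1$.

The results do not exclude series expansions or locally defined analytic invariants. They also leave room for special leaves and special trajectories, and Remarks 3.1 and 5.1 show that both occur. Classifying these exceptions remains open, in particular on the balanced leaf $K_0$ for $d\ge2$.

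## Appendix A. Calculation of the Loss

We prove Lemma 2.1. Put $x=\Lambda^{-1/2}x_q$ and $W=\Lambda^{-1/2}S\Lambda^{-1/2}$. Let $\bar w,\bar z,\bar Z$ denote $w,z,Z$ multiplied by $\Lambda^{1/2}$. The target is $\bar w^\top x$, and
$$\hat y=\bar w^\top W(vV+\bar z\bar Z^\top)x+\Big[v(\bar w^\top W\bar w)\bar Z^\top x+\bar z^\top WVx+\tfrac1N(\bar z^\top x)(x^\top Vx)\Big].$$
The bracket is even in $\bar w$, so it is uncorrelated with both the first term and the target. For symmetric $C$, Isserlis' formula gives
$$\begin{aligned}\mathbb E\,WCW&=\tfrac{N+1}NC+\tfrac1N(\operatorname{Tr}C)I,\\ \mathbb E\operatorname{Tr}(CW)W&=(\operatorname{Tr}C)I+\tfrac2NC,\\ \mathbb E(x^\top Cx)xx^\top&=2C+(\operatorname{Tr}C)I,\\ \mathbb E(x^\top Cx)^2xx^\top&=8C^2+4(\operatorname{Tr}C)C+\big[(\operatorname{Tr}C)^2+2\operatorname{Tr}C^2\big]I .\end{aligned}$$

The first term of $\hat y$ has covariance $\operatorname{Tr}[\Lambda(vV+\bar z\bar Z^\top)]=b^\top\ell$ with the target. Its mean square is
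$$v^2M+2v\,\bar z^\top\Gamma V\bar Z+(\bar z^\top\Gamma\bar z)|\bar Z|^2 .$$

The first summand of the bracket has mean square $\nu v^2|\bar Z|^2$. Put $V_1=V+V^\top+(\operatorname{Tr}V)I$. The covariance of this summand with the other two is
$$v\,\bar z^\top\Big[\Big(\tau I+\tfrac2N\Lambda\Big)V+\tfrac\tau NV_1\Big]\bar Z .$$
Adding $\Gamma V$ to the matrix in square brackets gives $\hat B$.

The sum of the other two summands has mean square $\bar z^\top\hat Q\bar z$, where
$$N^2\hat Q=N(N+1)VV^\top+N|V|^2I+N(VV_1+V_1V^\top)+\mathbb E(x^\top Vx)^2xx^\top .$$
The last moment formula with $C=\frac12(V+V^\top)$ gives (1).

Finally, for real weights the conditional variance of $\bar z^\top WVx$ given $x$ is at least $|\bar z|^2|Vx|^2/N$. Hence $\hat Q\succeq(|V|^2/N)I$. Together with $M>0$, this proves positive definiteness. ∎
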